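\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Sph}{\mathbb{S}^{d-1}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\OT}{\mathsf{OT}}
\newcommand{\NE}{\widehat{\mathsf{OT}}{}^{\,\varepsilon}_{k,a}}
\newcommand{\risk}{\mathsf{R}^{\varepsilon}_n(k,a)}
\newcommand{\KL}{\mathsf{D}_{\mathsf{KL}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\beps}{\bar\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\V}{\mathsf{V}}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title[Neural Estimation at Every Level of Regularization]{Neural Estimation of Optimal Transport at Every Level of Entropic Regularization}
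\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The entropic optimal transport (EOT) cost can be estimated by maximizing its empirical semi-dual objective over a shallow ReLU network. The guarantees of Wang and Goldfeld for this estimator require compact supports and diverge as the regularization parameter $\eps$ vanishes. We prove an error bound for the same estimator that improves both terms of theirs and holds uniformly over $\eps\geq0$, so that it covers unregularized optimal transport. We also determine how large the network must be. In dimension $d\geq2$, the smallest weight budget that allows consistent estimation is of exact order $\eps^{-(d-1)/2}$. For $d\geq5$ and $n$ samples, one network class of width $O(n)$ and weight budget $O(n^{1/2+1/d})$ attains the minimax rate, up to logarithms, for all $\eps\in[0,1]$ at once. Neither the width nor the budget can be reduced by more than logarithmic factors. Finally, we obtain the parametric rate, with no logarithmic loss, for sub-Gaussian marginals. The main step is a sharp estimate of the variation norm of transport potentials, based on a decomposition adapted to their approximate subdifferentials.
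\end{abstract}

\maketitle

\section{Introduction}

Optimal transport (OT) measures the discrepancy between two distributions by the cheapest way of moving one onto the other \cite{Vil09}. For probability measures $\mu,\nu$ on $\RR^d$, the cost $c(x,y)=\frac12\|x-y\|^2$, and $\eps\geq0$, the entropic OT (EOT) cost is
\begin{equation}\label{eq:EOT}
\OT^\eps(\mu,\nu)\coloneqq\inf_{\pi\in\Pi(\mu,\nu)}\int c\,d\pi+\eps\KL(\pi\|\mu\otimes\nu),
\end{equation}
where $\Pi(\mu,\nu)$ is the set of couplings. At $\eps=0$ the penalty is omitted, and \eqref{eq:EOT} is half the squared $2$-Wasserstein distance. A positive $\eps$ makes Sinkhorn's algorithm available \cite{Cut13} and brings the estimation rate down to $n^{-1/2}$ \cite{GCB19,MN19}. It also blurs the transport problem, so small values of $\eps$ are of particular interest.

Wang and Goldfeld \cite{WG24} proposed a neural estimator (NE) of \eqref{eq:EOT}. It maximizes the empirical semi-dual objective over shallow ReLU neural networks (NNs) with $k$ neurons, whose outer weights have total size $O(a)$. We call $a$ the weight budget. Their main theorem concerns marginals on $[-1,1]^d$. For $0<\eps\leq1$ and a budget of order $\eps^{-\lfloor d/2\rfloor-2}$, it bounds the expected error from $n$ samples by a multiple of
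\begin{equation}\label{eq:WG}
\eps^{-\lfloor d/2\rfloor-2}\,k^{-\frac12}+\min\Big\{\eps^{-\lceil 3d/2\rceil-4},\ \eps^{-\lfloor d/2\rfloor-2}\sqrt k\Big\}\,n^{-\frac12}.
\end{equation}
Both the bound and the budget diverge as $\eps\to0$. That paper leaves open the neural estimation of unregularized OT, sharp rates for unbounded supports, and guarantees for deep networks.

\subsection{Contributions}

We keep the estimator and the class of marginals of \cite{WG24}. For $d\geq5$, $0<\eps\leq1$, and any budget $a\geq C\eps^{-(d-1)/2}$, Theorem~\ref{thm:main} replaces \eqref{eq:WG} with
\begin{equation}\label{eq:intro}
\min\Big\{k^{-\frac{d+3}{d(d+1)}},\ \eps^{-d}k^{-1-\frac3d}\Big\}+\min\Big\{n^{-\frac2d},\ \eps^{1-\frac d4}n^{-\frac12}\Big\}.
\end{equation}
Each term is at most its counterpart in \eqref{eq:WG}, and each tends to zero uniformly in $\eps$. The first term is absent when $k\geq2n+2$. The second is the known rate of the plug-in estimator, which is minimax optimal up to logarithms \cite{LOW26}. The theorem also covers $d\leq4$, the case $\eps=0$, and smaller budgets. For every $\eps\geq0$, a budget of order
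\begin{equation}\label{eq:A}
A_n(\delta)\coloneqq\min\Big\{\delta^{-\frac{d-1}2},\ \sqrt{n/\delta}\Big\}
\end{equation}
adds at most $O(\delta)$ to the error.

We complement this with lower bounds. For small $\eps$, the threshold $\eps^{-(d-1)/2}$ is exact up to a constant: below it, the NE is inconsistent however wide the network is (Theorem~\ref{thm:threshold}). At finite sample sizes, both branches of \eqref{eq:A} are necessary up to a logarithm, and so is a width of order $\delta^{-d/2}$ (Theorem~\ref{thm:lower}). These results identify, up to logarithms,
\[
k\asymp n,\qquad a\asymp n^{\frac12+\frac1d}
\]
as the smallest network size that attains the plug-in rate at all levels of regularization (Corollary~\ref{cor:scaling}).

Lastly, Theorem~\ref{thm:unbounded} removes the compactness assumption without loss in the rate, and Remark~\ref{rem:deep} transfers the upper bounds to deep networks. We do not determine the exact dependence on $k$ when $k\ll n$; see Section~\ref{sec:conclusion}.

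\subsection{Related Literature}

The closest works are \cite{WG24} and its extended version \cite{WG26}. The latter treats general smooth costs and Gromov--Wasserstein alignment, with a bound of the form \eqref{eq:WG}. Generalization bounds for another neural EOT objective appear in \cite{DGS26}. Neural approximation of Schr\"odinger potentials under a low-dimensional data model is studied in \cite{PPY26}.

The plug-in estimator is much better understood. Its error was bounded in \cite{GCB19,MN19,CRL20,Str23,GH24} for $\eps>0$ and in \cite{CRL20,MN24,SH23} for $\eps=0$. Leung, Okada, and Wong \cite{LOW26} recently found the joint minimax rate in $(n,\eps)$ up to logarithms. We import these statistical results. Our subject is the additional error caused by restricting the potential to a NN.

On the approximation side, we use Siegel's uniform approximation theorem \cite{Sie23}, the Radon representation of shallow networks \cite{OWSS20}, and the Sobolev embedding of \cite{MSX24}. If potentials are treated merely as Lipschitz functions, the results of \cite{Bac17,YZ23} give accuracy $n^{-2/d}$ with $k$ of order $n^2$ and $a$ of order $n^{1+1/d}$. It is classical that $O(n)$ neurons interpolate $n$ values, but that fact gives no control of the weights. The local norms in our proof are a functional version of the Macbeath regions of convex geometry \cite{BL88}. Counting such regions through polarity is in the spirit of \cite{AAFM22}, and our partition of unity is H\"ormander's construction for slowly varying metrics \cite[Section~1.4]{Hor83}. Radial functions are known to be hard for shallow networks \cite{ES16,OWSS20}, and they underlie our lower bounds on the budget.

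\section{Background and Preliminaries}

\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean norm, $\|f\|_{\infty,S}=\sup_S|f|$, and $|E|$ for the Lebesgue measure of a set $E$. Let $Q=[-1,1]^d$, let $\cP(Q)$ be the set of Borel probability measures on $Q$, and let $\sigma$ be the uniform distribution on the unit sphere $\Sph$. The ReLU is $\phi(t)=t\vee0$. We set $\partial_v^jg(z)=\frac{d^j}{dt^j}g(z+tv)|_{t=0}$. By polarization, bounds on these directional derivatives control the full derivative $D^jg$. Constants hidden in $\lesssim$, $\gtrsim$, $\asymp$, and $O(\cdot)$ depend only on $d$, unless a subscript indicates otherwise. Throughout, $\beps\coloneqq\eps\wedge1$, and negative powers of $0$ equal $+\infty$.

\subsection{Entropic Optimal Transport}

We recall some standard facts \cite{Vil09,Nut21}. Let $\mu,\nu$ be compactly supported. For continuous $f$, define
\[
f^{c,\eps}_\mu(y)\coloneqq-\eps\log\int e^{\frac{f(x)-c(x,y)}\eps}d\mu(x)\quad(\eps>0),\qquad f^{c,0}_\mu(y)\coloneqq\min_{x\in\supp\mu}\big(c(x,y)-f(x)\big).
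\]
The semi-dual formula reads
\begin{equation}\label{eq:semidual}
\OT^\eps(\mu,\nu)=\max_f\Gamma^\eps_{\mu,\nu}(f),\qquad\Gamma^\eps_{\mu,\nu}(f)\coloneqq\int f\,d\mu+\int f^{c,\eps}_\mu d\nu.
\end{equation}
A maximizer is called a potential. For some continuous $\psi$, one potential is given by
\begin{equation}\label{eq:potential}
\varphi(x)=-\eps\log\int e^{\frac{\psi(y)-c(x,y)}\eps}d\nu(y)\quad(\eps>0),\qquad\varphi(x)=\min_{y\in\supp\nu}\big(c(x,y)-\psi(y)\big)\quad(\eps=0).
\end{equation}
For $\eps>0$, potentials are $\mu$-a.s.\ unique up to an additive constant. The optimal plan then has density $e^{(\varphi(x)+\psi(y)-c(x,y))/\eps}$ with respect to $\mu\otimes\nu$, where $\psi=\varphi^{c,\eps}_\mu$. Conversely, if a coupling has a density of this form with bounded $\varphi$ and $\psi$, then $\varphi$ is a potential.

Let $X_1,\dots,X_n\sim\mu$ and $Y_1,\dots,Y_n\sim\nu$ be independent, with empirical measures $\hat\mu_n,\hat\nu_n$.

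\begin{proposition}[Plug-in rates; \cite{CRL20,GH24,LOW26}]\label{prop:plugin}
For $\mu,\nu\in\cP(Q)$ and $\eps\geq0$,
\[
\EE\big|\OT^\eps(\hat\mu_n,\hat\nu_n)-\OT^\eps(\mu,\nu)\big|\lesssim r_n(\eps)\coloneqq
\begin{cases}
n^{-1/2},&d\leq3,\\
\big(\log(n+1)\wedge\beps^{-2}\big)n^{-1/2},&d=4,\\
n^{-2/d}\wedge\beps^{\,1-d/4}n^{-1/2},&d\geq5.
\end{cases}
\]
\end{proposition}

The case $\eps=0$ and the bound $(1+\eps^{-\lfloor d/2\rfloor})n^{-1/2}$ are from \cite{CRL20}, and the bounds free of $\eps$ are from \cite{GH24}. The case $d\geq5$, $0<\eps\leq1$ is \cite[Theorem~1.1]{LOW26}. For $d\geq5$ and $\eps\in[0,1]$, no estimator improves on $r_n(\eps)$ in the worst case by more than a power of $\log n$ \cite{LOW26,MN24}.

\section{Neural Estimation of EOT and OT Costs}

\subsection{Neural Estimator}

As in \cite{WG24}, let $\cF_{k,d}(a)$ consist of the functions
\begin{gather*}
f(x)=\sum_{i=1}^k\beta_i\phi(w_i\cdot x+b_i)+w_0\cdot x+b_0,\\
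\|w_i\|_1\vee|b_i|\leq1,\quad|\beta_i|\leq2a/k\quad(1\leq i\leq k),\qquad\|w_0\|_1\vee|b_0|\leq a.
\end{gather*}
The NE and its worst-case risk are
\[
\NE\coloneqq\max_{f\in\cF_{k,d}(a)}\Gamma^\eps_{\hat\mu_n,\hat\nu_n}(f),\qquad\risk\coloneqq\sup_{\mu,\nu\in\cP(Q)}\EE\Big|\NE-\OT^\eps(\mu,\nu)\Big|.
\]
For $\eps>0$ this is exactly the estimator of \cite{WG24}. At $\eps=0$, the soft minimum over the sample becomes a minimum.

\subsection{Performance Guarantees}

Recall $A_n$ from \eqref{eq:A}, and set
\[
e_k(\eps)\coloneqq\min\Big\{k^{-\frac{d+3}{d(d+1)}},\ \beps^{\,-d}k^{-1-\frac3d}\Big\}.
\]
Our main result separates the effects of the budget, the width, and the sample size.

\begin{theorem}[Cost estimation at every $\eps$]\label{thm:main}
For each $d\geq1$ there is a constant $C=C(d)$ with the following property. Let $\eps\geq0$, $k,n\geq1$, $\delta\in(0,1]$, and $a\geq CA_n(\delta)$. Then, for every realization of the samples in $Q$,
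\begin{equation}\label{eq:pathwise}
0\leq\OT^\eps(\hat\mu_n,\hat\nu_n)-\NE\lesssim\delta\,\one_{\{\delta>\eps\}}+e_k(\eps)\,\one_{\{k\leq2n+1\}}.
\end{equation}
Consequently,
\begin{equation}\label{eq:main}
\risk\lesssim\delta\,\one_{\{\delta>\eps\}}+e_k(\eps)\,\one_{\{k\leq2n+1\}}+r_n(\eps).
\end{equation}
In particular, $\risk\lesssim e_k(\eps)+r_n(\eps)$ whenever $\eps>0$ and $a\geq C\beps^{\,-(d-1)/2}$.
\end{theorem}

Since $e_k(\eps)\leq1\wedge\beps^{-d}k^{-1}\leq\beps^{-d/2}k^{-1/2}$, the last statement implies \eqref{eq:WG}. There is no upper restriction on $a$, so overestimating the budget costs nothing.

The proof is in Appendix~\ref{app:main}. Up to a quadratic term and a sign, a potential is a convex function. We split it into bumps of height $\delta$, each supported on a convex set where this function is within $\delta$ of an affine one. The weight needed for a bump is $\delta$ divided by the smallest width of its support. Convexity prevents too many of these sets from being thin, and this yields the exponent $(d-1)/2$. The next theorem shows that the exponent is optimal.

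\begin{theorem}[Threshold for the weight budget]\label{thm:threshold}
Let $d\geq2$. There is $c_0=c_0(d)>0$ such that, for each $\eps\in(0,c_0]$, some pair $\mu,\nu\in\cP(Q)$ has the following property. For all $a\leq c_0\,\eps^{-(d-1)/2}$,
\[
\limsup_{n\to\infty}\ \sup_{k\geq1}\ \NE<\OT^\eps(\mu,\nu)\qquad\text{almost surely}.
\]
\end{theorem}

Theorem~\ref{thm:threshold} is proved in Appendix~\ref{app:threshold}. For a finite sample, the network only has to fit the potential at $n$ points, which accounts for the second branch of $A_n$. That branch is also necessary.

\begin{theorem}[Necessary width and budget]\label{thm:lower}
Let $d\geq5$. There are $c_0,C_0>0$, depending only on $d$, with the following property. Let $\delta\in(0,c_0]$, $L=\log(1/\delta)$, $0\leq\eps\leq c_0\delta/L$, and $n\geq C_0\delta^{-d/2}L$. If $\risk\leq c_0\delta$, then
\[
k\gtrsim\frac{\delta^{-d/2}}L\qquad\text{and}\qquad a\gtrsim\min\Big\{\delta^{-\frac{d-1}2},\ \frac{\sqrt{n/\delta}}L\Big\}.
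\]
\end{theorem}

The proof is in Appendix~\ref{app:lower}. Together, the upper and lower bounds give the optimal scaling of the network with the sample size.

\begin{corollary}[Optimal scaling]\label{cor:scaling}
Let $d\geq5$. If $k\geq2n+2$ and $a\geq Cn^{1/2+1/d}$, then $\risk\lesssim r_n(\eps)$ for every $\eps\geq0$. Conversely, fix $C_1>0$ and let $n$ be large enough in terms of $d$ and $C_1$. If $\risk\leq C_1r_n(\eps)$ for some $\eps\in[0,n^{-2/d}]$, then
\[
k\gtrsim\frac n{(\log n)^{d+1}}\qquad\text{and}\qquad a\gtrsim\frac{n^{1/2+1/d}}{(\log n)^2}.
\]
\end{corollary}

Indeed, $r_n(\eps)=n^{-2/d}$ for $\eps\leq n^{-2/d}$. The first claim is therefore Theorem~\ref{thm:main} with $\delta=n^{-2/d}$, and the second is Theorem~\ref{thm:lower} with $\delta=n^{-2/d}(\log n)^2$.

Inequality \eqref{eq:pathwise} is deterministic, so it can be rescaled to any cube that contains the data. The size of that cube then has no effect on the statistical term. This gives the following result, proved in Appendix~\ref{app:unbounded}.

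\begin{theorem}[Unbounded supports]\label{thm:unbounded}
Let $\mu,\nu$ be probability measures on $\RR^d$.
\begin{enumerate}
\item[(i)] Let $\eps,\theta>0$, and suppose that $e^{\|x\|^2/\theta}$ has mean at most $2$ under both measures. There is $C'=C'(d,\eps,\theta)$ such that, for all $k,n\geq1$ and $a\geq C'(\log(en))^{(d+1)/2}$,
\[
\EE\Big|\NE-\OT^\eps(\mu,\nu)\Big|\lesssim_{d,\eps,\theta}(\log(en))^{d+1}k^{-1-\frac3d}+n^{-\frac12}.
\]
In particular, any $k\geq\sqrt n$ gives the rate $n^{-1/2}$.
\item[(ii)] Let $\eps=0$ and $d\geq5$, and suppose that both measures have a finite moment of some order $q>2d/(d-2)$. If $k\geq2n+2$ and $a\geq Cn^{2+1/d}$, then
\[
\EE\Big|\widehat{\OT}{}^{\,0}_{k,a}-\OT^0(\mu,\nu)\Big|\lesssim_{d,\mu,\nu}n^{-\frac2d}.
\]
\end{enumerate}
\end{theorem}

\begin{remark}[Deep NNs]\label{rem:deep}
By \eqref{eq:semidual}, the supremum of the empirical objective over any class containing $\cF_{k,d}(a)$ lies between $\NE$ and $\OT^\eps(\hat\mu_n,\hat\nu_n)$. Theorems~\ref{thm:main} and~\ref{thm:unbounded} therefore hold for every such class. This includes ReLU networks of any depth whose widths and weight bounds accommodate $\cF_{k,d}(a)$, since extra layers can pass a value on through $t=\phi(t)-\phi(-t)$. For such networks we obtain the parametric rate conjectured in \cite[Remark~4]{WG26}.
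\end{remark}

\begin{remark}[Other costs]
The proof of \eqref{eq:pathwise} uses only that $c(\cdot,y)$ is bounded in $\mathcal C^{d+3}$ on a neighborhood of $Q$, uniformly in $y$. It thus applies to general smooth costs, as considered in \cite{WG26}. The constants then depend on $c$, and $r_n(\eps)$ in \eqref{eq:main} is replaced by the plug-in risk for that cost.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

The shallow semi-dual estimator remains accurate as the regularization vanishes, and it matches the plug-in rate with a network whose size does not depend on $\eps$. For $d\geq5$, we determined the least width and weight budget that achieve this, up to logarithms. For small fixed $\eps$, we determined the least budget that allows consistency, up to a constant.

Two questions remain. First, we do not claim that either exponent in $e_k(\eps)$ is optimal. At $\eps=0$, for $d\geq5$, large $a$, and $n\to\infty$, our results place the worst-case error between $(k\log k)^{-2/d}$ and $k^{-(d+3)/(d(d+1))}$. Second, as in \cite{WG24}, the upper bounds concern a global maximizer of the empirical objective. Any optimization error has to be added to them, and bounding it for gradient methods at small $\eps$ is not addressed here.

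\appendix

\section{Proofs}

We begin with the approximation theorem on which the upper bounds rely. Let $\Theta=\Sph\times[-\sqrt d,\sqrt d]$. The following is the ReLU case of \cite[Theorem~2]{Sie23}, after a dilation.

\begin{proposition}[Sparse approximation; \cite{Sie23}]\label{prop:siegel}
For every probability measure $\mathfrak m$ on $\Theta$ and every $k\geq1$, there is a probability measure $\mathfrak m'$ on $\Theta$, supported on at most $k$ points, such that
\[
\sup_{\|x\|\leq\sqrt d}\Big|\int\phi(\omega\cdot x+b)\,d(\mathfrak m-\mathfrak m')(\omega,b)\Big|\lesssim k^{-\frac12-\frac3{2d}}.
\]
\end{proposition}

For $g:Q\to\RR$, let $[g]_\V$ be the infimum of $|\mathfrak m|(\Theta)$ over the signed measures $\mathfrak m$ for which $g(x)-\int\phi(\omega\cdot x+b)\,d\mathfrak m(\omega,b)$ is affine on $Q$. This is a seminorm. We call $\|g\|_\V\coloneqq[g]_\V+\|g\|_{\infty,Q}$ the variation norm.

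\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

Fix the samples, and set $S=\{X_1,\dots,X_n\}$, $\Gamma=\Gamma^\eps_{\hat\mu_n,\hat\nu_n}$, and $s=d+3$. Multiplying $c$ by a smooth cutoff in $x$ that equals one on $Q$ changes neither $\Gamma$ nor the transport cost. We may thus assume that, for some $\lambda\lesssim1$,
\begin{equation}\label{eq:cost}
|\partial_v^jc(\cdot,y)|\leq\lambda\|v\|^j\quad\text{on }\RR^d,\qquad y\in Q,\quad1\leq j\leq s.
\end{equation}
Let $\varphi:\RR^d\to\RR$ be the potential \eqref{eq:potential} for $(\hat\mu_n,\hat\nu_n)$ and this cost, shifted so that $\varphi(0)=0$.

We use three lemmas, proved in Appendix~\ref{app:lemmas}. The first is the main step.

\begin{lemma}[Variation norm of potentials]\label{lem:variation}
Let $\delta\in(0,1]$ satisfy $\delta\geq\beps$. There is $g:Q\to\RR$ with
\[
\|g\|_\V\lesssim A_n(\delta),\qquad\|g-\varphi\|_{\infty,S}\lesssim\delta\,\one_{\{\delta>\eps\}}.
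\]
\end{lemma}

\begin{lemma}[Finite networks]\label{lem:finite}
Suppose that $\|g\|_\V\leq A$ and $a\geq C_2A$, where $C_2=C_2(d)$ is large enough. Then some $f\in\cF_{k,d}(a)$ satisfies $\|f-g\|_{\infty,S}\lesssim Ak^{-\frac12-\frac3{2d}}\one_{\{k\leq2n+1\}}$.
\end{lemma}

\begin{lemma}[Semi-dual gap]\label{lem:gap}
If $\|f-\varphi\|_{\infty,S}\leq t$, then $\Gamma(\varphi)-\Gamma(f)\leq2t$. If also $\eps>0$, then $\Gamma(\varphi)-\Gamma(f)\leq t^2/(2\eps)$.
\end{lemma}

The left inequality in \eqref{eq:pathwise} follows from \eqref{eq:semidual}. For the right one, note that replacing $\delta$ by $\delta\vee\beps$ preserves the hypothesis on $a$ and leaves the claimed bound unchanged. So assume $\delta\geq\beps$. If $k\geq2n+2$, the three lemmas give \eqref{eq:pathwise} directly.

Suppose that $k\leq2n+1$. Put $\eta=k^{-(d+3)/(d(d+1))}$, so that $e_k(\eps)=\eta\wedge\beps^{-d}\eta^{d+1}$, and let $\delta'=\delta\vee\eta$. Since $A_n(\delta')\leq A_n(\delta)$, Lemmas~\ref{lem:variation} and~\ref{lem:finite} provide $f\in\cF_{k,d}(a)$ with
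\[
\|f-\varphi\|_{\infty,S}\lesssim\delta'\,\one_{\{\delta'>\eps\}}+(\delta')^{-\frac{d-1}2}\eta^{\frac{d+1}2}.
\]
If $\delta'>\eps$, the first part of Lemma~\ref{lem:gap} gives $\Gamma(\varphi)-\Gamma(f)\lesssim\delta'$. In this case either $\delta'=\delta>\eps$ or $\delta'=\eta=e_k(\eps)$, and \eqref{eq:pathwise} follows. If $\delta'\leq\eps$, then $\delta'=\beps\geq\eta$, and the second part of Lemma~\ref{lem:gap} gives
\[
\Gamma(\varphi)-\Gamma(f)\lesssim\eps^{-1}\beps^{-(d-1)}\eta^{d+1}\leq\beps^{-d}\eta^{d+1}=e_k(\eps).
\]
This proves \eqref{eq:pathwise}. Proposition~\ref{prop:plugin} then yields \eqref{eq:main}, and the last claim of the theorem is the case $\delta=\beps$.\qed

\subsection{Proof of Theorem \ref{thm:threshold}}\label{app:threshold}

We construct a linear functional that is small on every neuron but detects a kink along a sphere. For $0<h\leq1/(4d)$ and integers $|j|\leq d$, set
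\[
\rho_j=\frac12+jh,\qquad\gamma_j=(-1)^j\binom{2d}{d+j},\qquad Tg(\omega)=\sum_{|j|\leq d}\gamma_j\,g(\rho_j\omega),\quad\omega\in\Sph.
\]
The $\gamma_j$ are the coefficients of the $d$-th power of the negative second difference operator. They annihilate polynomials in $j$ of degree less than $2d$, so $T$ annihilates affine functions and $\|\cdot\|^2$. The second difference of $j\mapsto\phi(j)$ is the indicator of $\{0\}$, and hence
\begin{equation}\label{eq:gamma}
\sum_j\gamma_j\phi(j)=-\binom{2d-2}{d-1}\leq-1,\qquad\text{while}\qquad\sum_j|\gamma_j|=4^d.
\end{equation}

\begin{lemma}[Radial differences of NNs]\label{lem:radial}
Let $d\geq2$. The following bounds hold simultaneously for all $k$, $a$, and $f\in\cF_{k,d}(a)$.
\begin{enumerate}
\item[(i)] $|\int Tf\,d\sigma|\lesssim ah^{(d+1)/2}$.
\item[(ii)] If $d\geq3$ and $m\geq h^{-1}\log(1/h)$, there are distinct $\omega_1,\dots,\omega_m\in\Sph$, depending only on $d,h,m$, such that
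\[
\Big|\frac1m\sum_{i=1}^mTf(\omega_i)\Big|\lesssim ah\bigg(h^{\frac{d-1}2}+\sqrt{\frac{h\log(1/h)}m}\bigg).
\]
\end{enumerate}
\end{lemma}

The lemma is proved in Appendix~\ref{app:radial}. Take $\eps$ small and $h=4^{d+1}\eps$. Let $\mu$ be the average of the uniform distributions on the centered spheres of radii $\rho_j$. Put $\mathsf M(r)=\int e^{r\omega\cdot\mathbf e_1/\eps}d\sigma(\omega)$, where $\mathbf e_1$ is the first coordinate vector. Let $\varrho$ be the sum of $\sigma/\mathsf M(1/2)$ and a unit mass at the origin, and define
\[
u(x)=\eps\log\int e^{x\cdot y/\eps}d\varrho(y)=\eps\log\Big(1+\frac{\mathsf M(\|x\|)}{\mathsf M(1/2)}\Big),\qquad\varphi(x)=\frac12\|x\|^2-u(x).
\]
The measure $d\pi=e^{(x\cdot y-u(x))/\eps}d\mu(x)d\varrho(y)$ has first marginal $\mu$. Let $\nu\in\cP(Q)$ be its second marginal, which has a positive continuous density $p$ with respect to $\varrho$. With $\psi(y)=\frac12\|y\|^2-\eps\log p(y)$, the density of $\pi$ with respect to $\mu\otimes\nu$ is $e^{(\varphi(x)+\psi(y)-c(x,y))/\eps}$. Thus $\varphi$ is a potential for $(\mu,\nu)$.

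The derivative $\eps(\log\mathsf M)'(r)$ is the mean of $\omega\cdot\mathbf e_1$ under the law proportional to $e^{r\omega\cdot\mathbf e_1/\eps}d\sigma$. As $\eps\to0$, it tends to $1$ uniformly in $r\geq1/4$. Since $h\asymp\eps$, for small $\eps$ we have
\[
\Big|\eps\log\frac{\mathsf M(\rho_j)}{\mathsf M(1/2)}-jh\Big|\leq\eps,\qquad|j|\leq d.
\]
Because $0\leq\eps\log(1+e^{t/\eps})-\phi(t)\leq\eps$, it follows that $|u(\rho_j\omega)-h\phi(j)|\leq2\eps$. By \eqref{eq:gamma},
\begin{equation}\label{eq:Tphi}
T\varphi=-Tu\geq h-2\cdot4^d\eps=h/2.
\end{equation}

Let $\mathcal H$ be the closure of $\bigcup_k\cF_{k,d}(a)$ in $\mathcal C(Q)$. It is bounded and equi-Lipschitz, hence compact. If $a\leq c_0\eps^{-(d-1)/2}$ with $c_0$ small, Lemma~\ref{lem:radial}(i) gives $\int Tf\,d\sigma\leq h/4$ on $\mathcal H$. By \eqref{eq:Tphi}, no $f\in\mathcal H$ differs from $\varphi$ by a constant $\mu$-a.s. Uniqueness of potentials and compactness yield
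\[
\max_{f\in\mathcal H}\Gamma^\eps_{\mu,\nu}(f)<\OT^\eps(\mu,\nu).
\]

Almost surely, $\hat\mu_n\to\mu$ and $\hat\nu_n\to\nu$ weakly, and so integrals converge uniformly over bounded equi-Lipschitz families. Apply this to $\mathcal H$, to the transforms $f^{c,\eps}_\mu$, and to the functions $e^{(f-c(\cdot,y))/\eps}$, where $f\in\mathcal H$ and $y\in Q$. The last family is bounded away from zero. We conclude that $\Gamma^\eps_{\hat\mu_n,\hat\nu_n}\to\Gamma^\eps_{\mu,\nu}$ uniformly on $\mathcal H$, which finishes the proof.\qed

\subsection{Proof of Theorem \ref{thm:lower}}\label{app:lower}

The next lemma, proved in Appendix~\ref{app:transfer}, reduces the problem to a deterministic one at $\eps=0$.

\begin{lemma}[From population gap to risk]\label{lem:transfer}
Let $d\geq5$. Let $\mu,\nu\in\cP(Q)$ be finitely supported, with all atoms of mass at least $1/M$. If $n\geq8M\log(8M)$, then
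\[
\Delta\coloneqq\OT^0(\mu,\nu)-\max_{f\in\cF_{k,d}(a)}\Gamma^0_{\mu,\nu}(f)\lesssim\risk+n^{-2/d}+\eps\log(2M).
\]
\end{lemma}

Suppose that one of the two conclusions of the theorem fails, with a small enough implied constant. In each case we construct $\mu,\nu$ satisfying the hypotheses of the lemma, with $\log(2M)\lesssim L$ and $\Delta\gtrsim\delta$. The lemma then gives $\delta\lesssim(c_0+C_0^{-2/d})\delta$, which is false for small $c_0$ and large $C_0$.

\medskip
\noindent\underline{Width.} We use a grid of pairs of points, as in the minimax construction of \cite[Section~3.1]{LOW26}, together with a standard count of sign patterns. Let $z_1,\dots,z_m$ be the points of $2\sqrt\delta\,\mathbb Z^d$ in $\frac12Q$, so that $m\asymp\delta^{-d/2}$, and let $z_i'=z_i+\sqrt\delta\,\mathbf e_1$. Let $\mu$ be uniform on these $2m$ points. For $\tau\in\{\pm1\}^m$, define $\nu$ by
\[
\nu(\{z_i\})=\frac{2-\tau_i}{4m},\qquad\nu(\{z_i'\})=\frac{2+\tau_i}{4m}.
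\]
We may take $M=4m$, and $n\geq8M\log(8M)$ holds if $C_0$ is large. Every coupling moves mass at least $1/4$ over a distance of at least $\sqrt\delta$, and transport within the pairs attains this. Hence $\OT^0(\mu,\nu)=\delta/8$.

Let $\Gamma_i(f)$ be the contribution of the $i$-th pair to the two integrals in $\Gamma^0_{\mu,\nu}(f)$. Integrating $f(x)+f^{c,0}_\mu(y)\leq c(x,y)$ against the transport within this pair gives $\Gamma_i(f)\leq\delta/(8m)$. Since $f^{c,0}_\mu\leq-f$ on $\supp\mu$, we also have
\[
\Gamma_i(f)\leq\frac{\tau_i}{4m}\big(f(z_i)-f(z_i')\big).
\]
Let $\varsigma_i(f)$ be the sign of $f(z_i)-f(z_i')$, with the sign of $0$ taken to be $+1$. Then $\Gamma_i(f)\leq0$ whenever $\varsigma_i(f)\neq\tau_i$.

We count the vectors $\varsigma(f)$ produced by $k$ neurons with arbitrary weights. By Sauer's lemma, a $D$-dimensional linear space of functions produces at most $(l+1)^D$ sign patterns on $l$ points. So the $k$ neurons have at most $(2m+1)^{k(d+1)}$ joint activation patterns on $\supp\mu$. Given such a pattern, the vector $(f(z_i)-f(z_i'))_i$ is a linear function of $w_0$ and $(\beta_jw_j,\beta_jb_j)_{j\leq k}$. In total there are at most $(2m+1)^{(2k+1)(d+1)}$ vectors $\varsigma(f)$.

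By Hoeffding's inequality, a uniformly random $\tau$ is within Hamming distance $m/4$ of a given vector with probability at most $e^{-m/8}$. If $k$ is at most a small multiple of $\delta^{-d/2}/L$, then $(2k+1)(d+1)\log(2m+1)<m/8$. Some $\tau$ therefore differs from every $\varsigma(f)$ in at least $m/4$ places. For this $\tau$, we obtain $\Delta\geq\delta/32$.

\medskip
\noindent\underline{Weight budget.} We use the notation of Appendix~\ref{app:threshold} with $h=\delta$. Let
\[
m=\big\lceil L\delta^{-(d-2)}\big\rceil\wedge\lfloor c_1n/L\rfloor,\qquad M=2(2d+1)m.
\]
Then $\log(8M)\lesssim L$, so $n\geq8M\log(8M)$ if $c_1=c_1(d)$ is small. Also $m\geq L/\delta$ for small $\delta$. Take $\omega_1,\dots,\omega_m$ from Lemma~\ref{lem:radial}(ii), and let $\mu'$ be uniform on the $M/2$ points $\rho_j\omega_i$. Define a probability measure $\mu$ with the same support by
\[
\mu(\{\rho_j\omega_i\})=\frac{2+4^{-d}\gamma_j}M,\qquad\text{so that}\qquad\int g\,d(\mu-\mu')=\frac{4^{-d}}M\sum_{i=1}^mTg(\omega_i).
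\]
Let $\nu$ be the image of $\mu'$ under the map that sends $x$ to $x/\|x\|$ if $\|x\|>1/2$, and to $0$ otherwise. All atoms of $\mu$ and $\nu$ have mass at least $1/M$.

Set $\varphi(x)=\frac12\|x\|^2-\phi(\|x\|-\frac12)$ and $\psi(y)=\frac12\|y\|^2-\frac12\|y\|$. For $\|y\|\leq1$,
\[
c(x,y)-\varphi(x)-\psi(y)=\phi\big(\|x\|-\tfrac12\big)+\tfrac12\|y\|-x\cdot y\geq0,
\]
with equality on the graph of the map above. So $(\varphi,\psi)$ is dual optimal for $(\mu',\nu)$ and dual feasible for $(\mu,\nu)$. By \eqref{eq:gamma}, $T\varphi\geq\delta$, and therefore
\[
\OT^0(\mu,\nu)-\OT^0(\mu',\nu)\geq\int\varphi\,d(\mu-\mu')\gtrsim\delta.
\]
On the other hand, $f^{c,0}_\mu=f^{c,0}_{\mu'}$, because the supports agree. For $f\in\cF_{k,d}(a)$, formula \eqref{eq:semidual} and Lemma~\ref{lem:radial}(ii) give
\[
\Gamma^0_{\mu,\nu}(f)-\OT^0(\mu',\nu)\leq\int f\,d(\mu-\mu')\lesssim a\delta\Big(\delta^{\frac{d-1}2}+L\sqrt{\delta/n}\Big).
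\]
If $a$ is at most a small multiple of $\min\{\delta^{-(d-1)/2},\sqrt{n/\delta}/L\}$, the last two displays give $\Delta\gtrsim\delta$.\qed

\subsection{Proof of Theorem \ref{thm:unbounded}}\label{app:unbounded}

Let $R\geq1$, and let $\mathcal E$ be the event that all samples lie in $RQ$. Dividing the samples by $R$ and $\eps$ by $R^2$ divides the transport cost by $R^2$. If $f\in\cF_{k,d}(a/R^2)$, then $R^2f(\cdot/R)\in\cF_{k,d}(a)$, and the semi-dual objective scales in the same way. So \eqref{eq:pathwise} applies on $\mathcal E$ after rescaling.

Off $\mathcal E$, we use $0\leq\NE\leq\OT^\eps(\hat\mu_n,\hat\nu_n)$, where the lower bound comes from $f=0$. Altogether, if $\delta\in(0,1]$ and $a\geq CR^2A_n(\delta)$, then
\begin{equation}\label{eq:unbounded}
\begin{aligned}
\EE\Big|\NE-\OT^\eps(\mu,\nu)\Big|\lesssim{}&\EE\big|\OT^\eps(\hat\mu_n,\hat\nu_n)-\OT^\eps(\mu,\nu)\big|+\OT^\eps(\mu,\nu)\,\mathbb P(\mathcal E^c)\\
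&+R^2\delta\,\one_{\{R^2\delta>\eps\}}+R^2e_k(\eps/R^2)\,\one_{\{k\leq2n+1\}}.
\end{aligned}
\end{equation}

For (i), the first term is $O_{d,\eps,\theta}(n^{-1/2})$ by the sub-Gaussian bound of \cite{MN19}, and $\OT^\eps(\mu,\nu)\leq\int c\,d(\mu\otimes\nu)\lesssim\theta$. Take $R^2=(1+\eps+2\theta)\log(en)$ and $\delta=\eps/R^2$. Then $\mathbb P(\mathcal E^c)\leq4ne^{-R^2/\theta}\leq1/n$. The third term of \eqref{eq:unbounded} vanishes, and the fourth is at most $R^{2d+2}\eps^{-d}k^{-1-3/d}$. The condition on $a$ holds once $a\geq CR^{d+1}\eps^{-(d-1)/2}$.

For (ii), the first term is $O_{d,\mu,\nu}(n^{-2/d})$ under the stated moment condition, by \cite[Corollary~3.1]{SH23}. Take $R^2=n$ and $\delta=n^{-1-2/d}$. Markov's inequality gives $\mathbb P(\mathcal E^c)\lesssim_{\mu,\nu}n^{1-q/2}\leq n^{-2/d}$. The third term equals $n^{-2/d}$ and the fourth vanishes. Finally, $R^2A_n(\delta)\leq n^{2+1/d}$.\qed

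\section{Proofs of Technical Lemmas}\label{app:lemmas}

\subsection{Proof of Lemma \ref{lem:variation}}

We first prove three auxiliary results, and then give one construction for each branch of $A_n(\delta)$. Recall that $s=d+3$.

\medskip
\noindent\underline{Ridge representations.} For $H\in\mathcal C^2(\RR)$, Taylor's formula shows that $H(t)-\int_{-\sqrt d}^{\sqrt d}H''(b)\phi(t-b)\,db$ is affine on $[-\sqrt d,\sqrt d]$. Rescaling gives, for $w\neq0$ and $b\in\RR$,
\begin{equation}\label{eq:ridge}
[x\mapsto H(w\cdot x+b)]_\V\leq\|w\|\int_{|t-b|\leq\sqrt d\|w\|}|H''(t)|\,dt.
\end{equation}
In particular, $[\|\cdot\|^2]_\V\lesssim1$. The next lemma follows the Radon transform approach of \cite{OWSS20,MSX24}. Part (ii) is a form of the embedding in \cite{MSX24}.

\begin{lemma}\label{lem:radon}
Let $G\in\mathcal C^s(\RR^d)$ have compact support.
\begin{enumerate}
\item[(i)] If $G$ is supported in the unit ball, then $[G(A(\cdot-z))]_\V\lesssim\|A\|_{\mathrm{op}}\|G\|_{\mathcal C^s}$ for every invertible matrix $A$ and every $z\in\RR^d$.
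\item[(ii)] $[G]_\V\lesssim\|G\|_{L^2}^{1/2}\|D^sG\|_{L^2}^{1/2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fourier inversion in polar coordinates gives
\[
G(x)=\int H_\omega(\omega\cdot x)\,d\sigma(\omega),\qquad H_\omega(t)=c_d\int_\RR|r|^{d-1}\widehat G(r\omega)e^{irt}dr,
\]
where $c_d$ is a dimensional constant. Each $H_\omega$ is real, and it is $\mathcal C^2$ because $|\widehat G(\xi)|$ decays like $\|\xi\|^{-d-3}$. Up to a constant, the Fourier transform of $H_\omega''$ is $F_\omega(r)=|r|^{d+1}\widehat G(r\omega)$. We integrate over $\omega$ the explicit representation that underlies \eqref{eq:ridge}.

In case (i), $|\widehat G(\xi)|+\|\nabla\widehat G(\xi)\|\lesssim\|G\|_{\mathcal C^s}(1+\|\xi\|)^{-s}$. By Cauchy--Schwarz and Plancherel,
\[
\|H_\omega''\|_{L^1}\lesssim\|(1+|t|)H_\omega''\|_{L^2}\lesssim\|F_\omega\|_{L^2}+\|F_\omega'\|_{L^2}\lesssim\|G\|_{\mathcal C^s}.
\]
Now apply \eqref{eq:ridge} with $w=A^\top\omega$. In case (ii), \eqref{eq:ridge} with $w=\omega$ and $b=0$ gives
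\[
[G]_\V^2\lesssim\int\|H_\omega''\|_{L^2}^2\,d\sigma(\omega)\asymp\int\|\xi\|^{d+3}|\widehat G(\xi)|^2d\xi\lesssim\|G\|_{L^2}\|D^sG\|_{L^2}.\qedhere
\]
\end{proof}

\noindent\underline{Local norms.} By \eqref{eq:potential} and \eqref{eq:cost}, $\varphi$ is $\lambda$-Lipschitz. The function $\frac\lambda2\|\cdot\|^2-\varphi$ is a maximum or a log-sum-exp of convex functions, so it is convex. Hence
\[
U\coloneqq\frac{\lambda+1}2\|\cdot\|^2-\varphi
\]
is $1$-strongly convex. For each $z$, pick $q_z\in\partial U(z)$ and set $\ell_z(x)=U(z)+q_z\cdot(x-z)$. For $\delta\in(0,1]$, define the $\delta$-subdifferential and its normalized width by
\begin{align*}
K(z)&\coloneqq\big\{p:\ U(x)\geq U(z)+p\cdot(x-z)-\delta\ \text{ for all }x\in\RR^d\big\},\\
N_z(v)&\coloneqq\delta^{-1}\max_{p,q\in K(z)}(p-q)\cdot v.
\end{align*}
The set $K(z)$ is convex and compact. By strong convexity, it contains the ball of radius $\sqrt{2\delta}$ about $q_z$. Testing with $x=z\pm\mathbf e_j$ shows that the sets $K(z)$, $z\in3Q$, lie in a common ball of radius $O(1)$. Thus $N_z$ is a norm, and
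\begin{equation}\label{eq:normbounds}
N_z(v)\geq\delta^{-1/2}\|v\|,\qquad\max_{\|v\|=1}N_z(v)=\delta^{-1}\diam K(z).
\end{equation}
Write $B_z(r)=\{x:N_z(x-z)<r\}$.

\begin{lemma}\label{lem:geometry}
The following statements hold.
\begin{enumerate}
\item[(i)] $0\leq U-\ell_z\leq\delta$ on $B_z(1)$.
\item[(ii)] If $z'\in B_z(1/16)$, then $N_z/8\leq N_{z'}\leq8N_z$.
\item[(iii)] $|B_z(1)|\,|K(z)|\asymp\delta^d$.
\item[(iv)] $\int_{3Q}|K(z)|^2dz\lesssim\delta^d$ and $\int_{3Q}(\diam K(z))^2dz\lesssim\delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $N_z(v)<1$, $q\in\partial U(z+v)$, and $\eta=(q-q_z)\cdot v$. Convexity gives $0\leq(U-\ell_z)(z+v)\leq\eta$. Moreover, for all $x$,
\[
U(x)\geq U(z+v)+q\cdot(x-z-v)\geq U(z)+q\cdot(x-z)-\eta.
\]
Suppose that $\eta>\delta$. Averaging this inequality with $U\geq\ell_z$ shows that $q_z+\frac\delta\eta(q-q_z)\in K(z)$. Then $N_z(v)\geq1$, a contradiction.

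(ii) First assume only that $z'\in B_z(1/2)$, and let $N_z(v)\leq1/2$. For $p,q\in K(z')$,
\[
(p-q)\cdot v\leq U(z'+v)+U(z'-v)-2U(z')+2\delta\leq4\delta,
\]
where we subtracted $\ell_z$ from $U$ and used (i). Thus $N_{z'}\leq8N_z$. If $z'\in B_z(1/16)$, this implies $z\in B_{z'}(1/2)$, and we may exchange the roles of $z$ and $z'$.

(iii) Let $\mathbb B$ be the closed Euclidean unit ball. By John's theorem, there are a point $p_z$ and a symmetric positive definite matrix $E$ with
\[
p_z+E\mathbb B\subseteq K(z)\subseteq p_z+dE\mathbb B.
\]
So $|K(z)|\asymp\det E$ and $\delta N_z(v)\asymp\|Ev\|$, which gives the claim.

(iv) Let $\Sigma(p)=\{x:p\in K(x)\}$. This is the set where $U(x)-p\cdot x$ is within $\delta$ of its minimum, so $0<|\Sigma(p)|<\infty$. Fix $z$, take $p_z$ and $E$ as in (iii), and let $p\in p_z+\frac12E\mathbb B$. For $x\in\Sigma(p)$ and $w\in\frac12E\mathbb B$, we have $p+w\in K(z)$ and $p\in K(x)$. Hence
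\[
U(x)\geq U(z)+(p+w)\cdot(x-z)-\delta,\qquad U(z)\geq U(x)+p\cdot(z-x)-\delta.
\]
Adding these gives $w\cdot(x-z)\leq2\delta$. As $w$ is arbitrary, $\|E(x-z)\|\leq4\delta$, and so $|\Sigma(p)|\lesssim\delta^d/|K(z)|$. This holds for all $p$ in a subset of $K(z)$ of measure $\gtrsim|K(z)|$. Therefore
\[
|K(z)|^2\lesssim\delta^d\int_{K(z)}\frac{dp}{|\Sigma(p)|}.
\]
The set $\{(z,p):p\in K(z)\}$ is closed, so Tonelli's theorem applies. If $\mathbb B'$ is a ball of radius $O(1)$ containing $K(z)$ for all $z\in3Q$, then
\[
\int_{3Q}|K(z)|^2dz\lesssim\delta^d\int_{\mathbb B'}\frac{|\Sigma(p)\cap3Q|}{|\Sigma(p)|}\,dp\lesssim\delta^d.
\]

For the second integral, let $W_j(z)$ be the length of the projection of $K(z)$ onto the $j$-th axis. This projection lies in the $\delta$-subdifferential, at $z$, of the restriction of $U$ to the line $z+\RR\mathbf e_j$. The restriction is strongly convex, and its $\delta$-subdifferentials at points of $3Q$ are bounded by $O(1)$. The argument above, in dimension one, gives $\int_{-3}^3W_j(z)^2dz_j\lesssim\delta$. Integrate over the remaining coordinates and use $(\diam K(z))^2\leq\sum_jW_j(z)^2$.
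\end{proof}

\noindent\underline{Derivatives of entropic potentials.} At the level $\delta=\beps$, the local norms control all derivatives of the potential. The first estimate below is the familiar isotropic one \cite{GCB19,WG24}, and the second refines it.

\begin{lemma}\label{lem:derivatives}
Let $\eps>0$ and $\delta=\beps$. For $z,v\in\RR^d$ and $2\leq j\leq s$,
\[
|\partial_v^j\varphi(z)|\lesssim\delta^{1-j}\|v\|^j,\qquad|\partial_v^jU(z)|\lesssim\delta N_z(v)^j.
\]
\end{lemma}

\begin{proof}
Let $Y$ have law proportional to $e^{(\psi(y)-c(z,y))/\eps}d\hat\nu_n(y)$, with $\psi$ as in \eqref{eq:potential}. Expectations in this proof are over $Y$. Define
\begin{align*}
\xi_t&=\eps^{-1}\big(c(z,Y)-c(z+tv,Y)+t\nabla\varphi(z)\cdot v\big),\\
\Lambda(t)&=\log\EE e^{\xi_t}=\eps^{-1}\big(\varphi(z)-\varphi(z+tv)+t\nabla\varphi(z)\cdot v\big).
\end{align*}
Let $Z_i$ be the $i$-th derivative of $\xi_t$ at $t=0$. By \eqref{eq:cost}, $|Z_i|\lesssim\|v\|^i/\eps$. Since $\xi_0=0$, the number $\Lambda^{(j)}(0)=-\eps^{-1}\partial_v^j\varphi(z)$ is a universal polynomial, without constant term, in the mixed moments of positive order of $Z_1,\dots,Z_j$.

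If $\|v\|=\delta$, then $|Z_i|\lesssim\delta/\eps\leq1$, and so $|\Lambda^{(j)}(0)|\lesssim\delta/\eps$. The first estimate follows by homogeneity.

For the second, we may assume $N_z(v)=1/2$, so that $\|v\|^2\leq\delta$ by \eqref{eq:normbounds}. The quadratic part of $U$ then contributes $O(\delta)$, and it remains to show that $|\partial_v^j\varphi(z)|\lesssim\delta$. For $\eps\geq1$, this follows from the first estimate. Let $\eps<1$, so that $\delta=\eps$. Then $|Z_i|\lesssim1$ for $i\geq2$, and Taylor's formula gives $|\xi_{\pm1}\mp Z_1|\lesssim1$. By Lemma~\ref{lem:geometry}(i),
\[
\eps\Lambda(\pm1)\leq(U-\ell_z)(z\pm v)\leq\eps.
\]
Hence $\EE e^{|Z_1|}\lesssim1$. All the mixed moments involved are thus $O(1)$, and so is $\Lambda^{(j)}(0)$.
\end{proof}

\noindent\underline{First construction: $\|g\|_\V\lesssim\delta^{-(d-1)/2}$.} If $d=1$, then $U''$ is a positive measure of mass $O(1)$ on $Q$. So $\|\varphi\|_\V\lesssim1$, and we take $g=\varphi$. Assume from now on that $d\geq2$.

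\smallskip
\emph{Step 1: a partition of unity.} Let $\kappa=2^{-13}$. Choose a maximal family of points $z_i\in2Q$ for which the balls $B_{z_i}(\kappa)$ are disjoint. By \eqref{eq:normbounds}, these balls lie in $3Q$ and have volume $\gtrsim\delta^d$, so the family is finite.

For $z\in2Q$, the ball $B_z(\kappa)$ meets some $B_{z_i}(\kappa)$. Applying Lemma~\ref{lem:geometry}(ii) at a common point gives $N_{z_i}\leq64N_z$, and so $N_{z_i}(z-z_i)\leq65\kappa<1/64$. Thus the balls $B_{z_i}(1/64)$ cover $2Q$. If $x\in B_{z_i}(1/16)$, then $B_{z_i}(\kappa)$ is contained in $B_x(1)$ and has volume at least $(\kappa/8)^d|B_x(1)|$. Hence each point belongs to $O(1)$ of the balls $B_{z_i}(1/16)$.

By John's theorem, choose matrices $A_i$ with $\|A_iv\|\leq N_{z_i}(v)\leq\sqrt d\,\|A_iv\|$. In the coordinates $A_i(x-z_i)$, mollify the indicator of $B_{z_i}(1/32)$ at radius $1/(64\sqrt d)$. The resulting function $\zeta_i$ takes values in $[0,1]$, equals one on $B_{z_i}(1/64)$, and has compact support in $B_{z_i}(1/16)$. Put $\chi_i=\zeta_i\prod_{l<i}(1-\zeta_l)$. Then $\sum_i\chi_i=1$ on $2Q$. Bounded overlap, Lemma~\ref{lem:geometry}(ii), and Leibniz's rule give
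\begin{equation}\label{eq:chi}
|\partial_v^j\chi_i(z)|\lesssim N_z(v)^j,\qquad0\leq j\leq s.
\end{equation}

\smallskip
\emph{Step 2: functions adapted to the local norms.} Let $\Omega$ be the interior of $2Q$. Call $F\in\mathcal C^s(\Omega)$ \emph{$\delta$-adapted} if
\[
|\partial_v^jF(z)|\lesssim\delta N_z(v)^j\qquad\text{for all }z\in\Omega,\ v\in\RR^d,\ 0\leq j\leq s.
\]
We claim that such a function satisfies
\begin{equation}\label{eq:adapted}
[F]_\V\lesssim\delta^{-\frac{d-1}2}.
\end{equation}
On $Q$ we have $F=\sum_i\chi_iF$, where we keep only the indices for which $\supp\chi_i$ meets $Q$. By \eqref{eq:normbounds}, these supports have diameter at most $1/8$, so they lie in $\Omega$. The function $y\mapsto(\chi_iF)(z_i+A_i^{-1}y)$ is supported in the unit ball. By \eqref{eq:chi} and Lemma~\ref{lem:geometry}(ii), its $\mathcal C^s$ norm is $O(\delta)$. Lemma~\ref{lem:radon}(i) and \eqref{eq:normbounds} give
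\[
[\chi_iF]_\V\lesssim\delta\|A_i\|_{\mathrm{op}}\leq\diam K(z_i).
\]
Now use parts (ii), (iii), and (iv) of Lemma~\ref{lem:geometry} in turn, with Cauchy--Schwarz in the last step:
\[
\sum_i\diam K(z_i)\lesssim\sum_i\int_{B_{z_i}(\kappa)}\frac{\diam K(z)}{|B_z(1)|}\,dz\lesssim\delta^{-d}\int_{3Q}|K(z)|\diam K(z)\,dz\lesssim\delta^{-d}\,\delta^{\frac d2}\,\delta^{\frac12}.
\]
This proves \eqref{eq:adapted}.

\smallskip
\emph{Step 3: summation over scales.} Define $U_\delta=\sum_i\chi_i\ell_{z_i}$. Fix $z\in\Omega$ and an index $i$ with $z\in\supp\chi_i$. Then $B_z(1/16)\subseteq B_{z_i}(1)$, so Lemma~\ref{lem:geometry}(i) gives $|\ell_{z_i}-\ell_z|\leq\delta$ on $B_z(1/16)$. Since this difference is affine, $|\partial_v(\ell_{z_i}-\ell_z)|\leq16\delta N_z(v)$. Near $z$ we have $U_\delta-\ell_z=\sum_i\chi_i(\ell_{z_i}-\ell_z)$. Therefore \eqref{eq:chi} and bounded overlap yield
\begin{equation}\label{eq:Udelta}
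|\partial_v^j(U_\delta-\ell_z)(z)|\lesssim\delta N_z(v)^j,\qquad0\leq j\leq s.
\end{equation}
In particular, $\|U_\delta-U\|_{\infty,Q}\lesssim\delta$.

Carry out this construction at each level $\delta_l=2^l\delta$, $0\leq l\leq J$, where $\delta_J\in(1/2,1]$. If $p$ is in the $\delta_{l+1}$-subdifferential at $z$, then $(p+q_z)/2$ is in the $\delta_l$-subdifferential. So the local norm at level $\delta_{l+1}$ is at most the one at level $\delta_l$. Subtracting two instances of \eqref{eq:Udelta} shows that $U_{\delta_l}-U_{\delta_{l+1}}$ is $\delta_l$-adapted. The function $U_{\delta_J}$ is $\delta_J$-adapted, by \eqref{eq:Udelta}, \eqref{eq:normbounds}, and the bound $|U(z)|+\|q_z\|\lesssim1$ on $\Omega$. Since $d\geq2$, \eqref{eq:adapted} gives
\[
[U_\delta]_\V\lesssim\sum_{l=0}^J(2^l\delta)^{-\frac{d-1}2}\lesssim\delta^{-\frac{d-1}2}.
\]

If $\delta>\eps$, take $g=\frac{\lambda+1}2\|\cdot\|^2-U_\delta$. Otherwise $\delta=\beps$. In that case $U-\ell_z$ vanishes at $z$ together with its gradient, so Lemma~\ref{lem:derivatives} and \eqref{eq:Udelta} show that $U-U_\delta$ is $\delta$-adapted. Thus $[U]_\V\lesssim\delta^{-(d-1)/2}$, and we take $g=\varphi$. In both cases $\|g\|_{\infty,Q}\lesssim1$, and the required error bound holds on all of $Q$.

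\medskip
\noindent\underline{Second construction: $\|g\|_\V\lesssim\sqrt{n/\delta}$.} Let $\varphi_h$ be the mollification of $\varphi$ at radius $h$. Since $\varphi$ is Lipschitz, $\|\varphi_h-\varphi\|_\infty\lesssim h$ and $\|D^j\varphi_h\|_\infty\lesssim h^{1-j}$ for $1\leq j\leq s$. With the same levels $\delta_l$, write
\[
\varphi_\delta=\varphi_{\delta_J}+\sum_{l<J}(\varphi_{\delta_l}-\varphi_{\delta_{l+1}}).
\]
Assign the scale $\delta_J$ to the first term and the scale $\delta_l$ to the $l$-th summand. If $\delta=\beps$, add the term $\varphi-\varphi_\delta$, with scale $\delta$. A term $F$ of scale $h$ then satisfies $\|D^jF\|_{\infty,3Q}\lesssim h^{1-j}$ for $0\leq j\leq s$. For the added term, this uses the first estimate of Lemma~\ref{lem:derivatives}.

Let $\zeta_h$ be the mollification, at radius $h$, of the indicator of the $h$-neighborhood of $S$. It equals one on $S$ and satisfies $\|D^j\zeta_h\|_\infty\lesssim h^{-j}$. Its support lies in $3Q$ and has volume $O(nh^d)$. By Lemma~\ref{lem:radon}(ii),
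\[
[\zeta_hF]_\V\lesssim\big(h\cdot h^{1-s}\big)^{1/2}\sqrt{nh^d}=\sqrt{n/h}.
\]
Let $g$ be the sum of the products $\zeta_hF$ over all terms. Summing geometric series gives $[g]_\V\lesssim\sqrt{n/\delta}$ and $\|g\|_{\infty,Q}\lesssim1$. On $S$, the function $g$ equals $\varphi_\delta$ if $\delta>\eps$, and equals $\varphi$ otherwise.

Choosing the better of the two constructions proves the lemma.\qed

\subsection{Proof of Lemma \ref{lem:finite}}

Write $g(x)=w_0\cdot x+b_0+\int\phi(\omega\cdot x+b)\,d\mathfrak m$ on $Q$, with $|\mathfrak m|(\Theta)\leq2A$. Then
\[
\|w_0\|_1+|b_0|=\sup_{x\in Q}|w_0\cdot x+b_0|\lesssim A.
\]
We replace $\mathfrak m$ by a signed measure with at most $k/2$ atoms and total variation at most $2A$.

Suppose first that $k\geq2n+2$. The vector of values of the integral at $X_1,\dots,X_n$ lies in the convex hull of the compact set
\[
\big\{\pm2A\,(\phi(\omega\cdot X_i+b))_{i\leq n}:(\omega,b)\in\Theta\big\}\subset\RR^n.
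\]
By Carath\'eodory's theorem, $n+1$ atoms reproduce it exactly. If $4\leq k\leq2n+1$, apply Proposition~\ref{prop:siegel} with $\lfloor k/4\rfloor$ atoms to the normalized positive and negative parts of $\mathfrak m$. If $k<4$, use the zero measure. In each case the error on $S$ is as claimed.

Since $\phi(\omega\cdot x+b)=\sqrt d\,\phi((\omega\cdot x+b)/\sqrt d)$, we obtain at most $k/2$ neurons with admissible inner parameters and with $\sum_i|\beta_i|\leq2\sqrt dA\leq a$. Split the $i$-th neuron into $\lceil k|\beta_i|/(2a)\rceil$ equal copies. Each outer weight is then at most $2a/k$, and there are at most $k/2+k/2=k$ neurons. Padding with zero neurons gives an element of $\cF_{k,d}(a)$.\qed

\subsection{Proof of Lemma \ref{lem:gap}}

All transforms here are taken with respect to $\hat\mu_n$. The map $f\mapsto f^{c,\eps}$ reverses order and sends $f+t$ to $f^{c,\eps}-t$. Hence $|f^{c,\eps}-\varphi^{c,\eps}|\leq t$, which gives the first bound.

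Let $\eps>0$, and let $\pi_y$ be the conditional law of $x$ given $y$ under the optimal plan for $(\hat\mu_n,\hat\nu_n)$. By Hoeffding's lemma,
\[
\varphi^{c,\eps}(y)-f^{c,\eps}(y)=\eps\log\int e^{(f-\varphi)/\eps}d\pi_y\leq\int(f-\varphi)\,d\pi_y+\frac{t^2}{2\eps}.
\]
Integrating against $\hat\nu_n$ and using $\int\pi_y\,d\hat\nu_n(y)=\hat\mu_n$ gives the second bound.\qed

\subsection{Proof of Lemma \ref{lem:radial}}\label{app:radial}

The operator $T$ annihilates affine functions, and $\sum_i|\beta_i|\leq2a$. By homogeneity, it suffices to prove both bounds, without the factor $a$, for $g(x)=\phi(w\cdot x+b)$ with $\|w\|=1$ and $b\in\RR$. If $|b|>1$, then $g$ is affine on the unit ball and $Tg=0$. So assume $|b|\leq1$.

(i) We have $\int g(r\omega)\,d\sigma(\omega)=r\Phi(b/r)$, where $\Phi(t)=\int\phi(\omega\cdot\mathbf e_1+t)\,d\sigma(\omega)$. The second derivative $\Phi''$ is the density of $\omega\cdot\mathbf e_1$, which is proportional to $(1-t^2)^{(d-3)/2}\one_{\{|t|<1\}}$. Let $l=\lfloor d/2\rfloor$. It follows that $\Phi\in\mathcal C^l(\RR)$, and that $\Phi^{(l)}$ is H\"older continuous with exponent $\frac{d+1}2-l\in\{\frac12,1\}$. The same is true of $r\mapsto r\Phi(b/r)$ on $[1/4,3/4]$, uniformly in $|b|\leq1$. At the points $\rho_j$, this function therefore differs from its Taylor polynomial of degree $l$ at $1/2$ by $O(h^{(d+1)/2})$. The coefficients $\gamma_j$ annihilate that polynomial, and (i) follows.

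(ii) Since $g$ is $1$-Lipschitz and $\sum_j\gamma_j=0$, we have $|Tg|\lesssim h$. Moreover, $Tg(\omega)=0$ unless $|w\cdot\omega/2+b|\leq dh$. For $d\geq3$, the density of $w\cdot\omega$ is bounded, so this event has probability $O(h)$. Thus $\int(Tg)^2d\sigma\lesssim h^3$.

Draw $\omega_1,\dots,\omega_m$ independently from $\sigma$; they are almost surely distinct. Put $L=\log(1/h)$, and take an $h^d$-net of $\Sph\times[-1,1]$ whose cardinality has logarithm $O(L)$. By Bernstein's inequality and a union bound, with positive probability,
\[
\Big|\frac1m\sum_iTg(\omega_i)-\int Tg\,d\sigma\Big|\lesssim\sqrt{\frac{h^3L}m}+\frac{hL}m\leq2h\sqrt{\frac{hL}m}
\]
for all $(w,b)$ in the net. The last step uses $m\geq L/h$. As $Tg(\omega)$ is $O(1)$-Lipschitz in $(w,b)$, passing to arbitrary $(w,b)$ costs $O(h^d)$. Combining this with (i) proves (ii).\qed

\subsection{Proof of Lemma \ref{lem:transfer}}\label{app:transfer}

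Let $\mathcal G$ consist of the functions $\frac12\|\cdot\|^2-u$ on $Q$, with $u$ convex and $\sqrt d$-Lipschitz, and set
\[
Z=\sup_{g\in\mathcal G}\Big|\int g\,d(\hat\mu_n-\mu)\Big|+\sup_{g\in\mathcal G}\Big|\int g\,d(\hat\nu_n-\nu)\Big|.
\]
Modulo constants, the sup-norm metric entropy of $\mathcal G$ at scale $t$ is $O(t^{-d/2})$ \cite{Bro76}. For $d\geq5$, Dudley's entropy bound then gives $\EE Z\lesssim n^{-2/d}$, as in \cite{CRL20}.

Each of $\mu,\nu$ has at most $M$ atoms. By Chernoff's inequality, the event that $\hat\mu_n\geq\mu/2$ and $\hat\nu_n\geq\nu/2$ fails with probability at most $2Me^{-n/(8M)}\leq1/4$. So with probability at least $1/2$, this event occurs and $Z\leq4\EE Z$. We argue on the intersection of these two events.

There, $\tilde\mu=2\hat\mu_n-\mu$ and $\tilde\nu=2\hat\nu_n-\nu$ are probability measures, and $\supp\tilde\mu\subseteq\supp\mu$. Each point of $\supp\mu$ has $\hat\mu_n$-mass at least $1/(2M)$, so $f^{c,\eps}_{\hat\mu_n}\leq f^{c,0}_\mu+\eps\log(2M)$. By weak duality, every $f$ satisfies
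\begin{align*}
\Gamma^\eps_{\hat\mu_n,\hat\nu_n}(f)&\leq\frac12\Gamma^0_{\mu,\nu}(f)+\frac12\Big(\int f\,d\tilde\mu+\int f^{c,0}_\mu d\tilde\nu\Big)+\eps\log(2M)\\
&\leq\frac12\Gamma^0_{\mu,\nu}(f)+\frac12\OT^0(\tilde\mu,\tilde\nu)+\eps\log(2M).
\end{align*}
The problem $\OT^0(\tilde\mu,\tilde\nu)$ has an optimal dual pair that is $c$-conjugate on $Q\times Q$. Both members of this pair lie in $\mathcal G$, and the pair is feasible for $(\mu,\nu)$. Hence $\OT^0(\tilde\mu,\tilde\nu)\leq\OT^0(\mu,\nu)+2Z$. Maximizing over $f\in\cF_{k,d}(a)$ and using $\OT^\eps\geq\OT^0$, we find that, with probability at least $1/2$,
\[
\OT^\eps(\mu,\nu)-\NE\geq\frac\Delta2-4\EE Z-\eps\log(2M).
\]
The right-hand side is therefore at most $2\risk$, which proves the lemma.\qed

\end{document}
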